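# The Mahalanobis kernel with non-Gaussian genotypes: Sharp error bounds and counterexamples for heritability estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Dicker (2019) showed that maximum likelihood with the Mahalanobis kernel estimates total and partitioned heritability consistently when genotypes are Gaussian, and suggested that normality is inessential. We determine how far it can be relaxed. We assume independent individuals, known linkage disequilibrium (LD), comparable numbers of individuals and markers, and bounded fourth moments for the trait and its additive part. The likelihood is maximized over a compact subinterval of $(0,1)$ containing the heritability. For every genotype distribution, the expected error is then $O(D)$, where $D$ is an explicit moment of one diagonal and one off-diagonal entry of the relationship matrix. Examples with three-valued genotypes show that the dependence on each entry is sharp. If the panel includes an unlinked block of bounded size with a common marker, the estimator is consistent for all such traits if and only if $D\to0$. We also construct Hardy–Weinberg populations, with all allele frequencies $1/2$ and LD blocks of two markers, in which the Mahalanobis estimator is inconsistent for a monogenic trait while the Euclidean estimator is $\sqrt n$-consistent.

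## 1. Introduction

In genome-wide association studies, heritability is commonly estimated by fitting a linear mixed model (LMM) with a genetic relationship matrix (GRM) computed from single nucleotide polymorphisms (SNPs). With the usual Euclidean GRM, the answer depends on how the causal variants are placed relative to LD. Ma and Dicker (2019) remove this dependence by whitening the genotypes. Their Proposition 2 shows that the resulting Mahalanobis maximum likelihood estimator (MLE) is $\sqrt n$-consistent for arbitrary fixed genetic effects, provided that the genotypes are Gaussian.

Their proof uses normality twice. Rotation invariance makes fixed effects behave like random effects, and the residual contribution of SNPs outside the set of interest becomes independent noise. Neither step is available for real genotypes. Ma and Dicker expected the estimator to be robust nevertheless, and left this as a question for future work.

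We answer the question in terms of a number $D$, defined in (3), which measures variation on the diagonal of the GRM and relatedness off it. As in their work, LD is known and the numbers of individuals and markers are comparable. We assume bounded fourth moments and restrict heritability to a compact subinterval of $(0,1)$. There are three general results.

- The expected error of the MLE is $O(D)$, with no assumption on the dependence among SNPs and no model for the trait.
- The order $D$ cannot be improved, even for total heritability in an additive model with Gaussian noise and uncorrelated SNPs.
- If the panel has an unlinked block of bounded size containing a common SNP, then $D\to0$ is necessary for consistency over all traits.

Section 2 sets up the problem. Section 3 gives a simple population in which whitening creates a bias that the Euclidean kernel does not have. Section 4 states the general results, and Section 5 discusses their scope. Proofs are in the Appendix.

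### 1.1 Related work

The Gaussian theory rests on Dicker and Erdogdu (2016). Jiang et al. (2016) treat sparse random effects with independent sub-Gaussian genotypes. The closest results for fixed effects are those of Hu and Li (2022) and Wang and Lin (2026). Hu and Li prove consistency and asymptotic normality when the whitened genotypes have independent, symmetric, sub-Gaussian entries. Wang and Lin study weighted kernels when the whitened entries are i.i.d. with eight moments. Whitening by itself only makes the entries uncorrelated, and that is all we use.

The spectrum of a Gram matrix with dependent entries has been studied through concentration of quadratic forms (Bai and Zhou, 2008; Yaskov, 2015) and through incoherence of tight frames (Kunisky, 2023). Our proof of necessity passes through the Marchenko–Pastur equation and then adapts an argument from Lemma 3.2 of Yaskov (2015). We claim no novelty for that spectral step. Our contribution concerns the estimator, which also depends on how the phenotype aligns with the eigenvectors of the GRM.

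## 2. LMMs with arbitrary genotypes

### 2.1 $C$-heritability

Let $(y_i,z_i)\in\mathbb R\times\mathbb R^m$, $i=1,\dots,n$, be i.i.d. and centered, with $\mathbb Ey_i^2=1$ and known $\Sigma=\mathrm{Cov}(z_i)$. Fix an $m\times k$ matrix $C$ with $C^\top\Sigma C$ invertible, and put
$$x_i=k^{-1/2}(C^\top\Sigma C)^{-1/2}C^\top z_i,\qquad X=(x_1,\dots,x_n)^\top,\qquad K=XX^\top .$$
Thus $K$ is the Mahalanobis GRM and $\mathbb Ex_ix_i^\top=I/k$. Define
$$\beta=k\,\mathbb E(x_iy_i),\qquad g_i=x_i^\top\beta,\qquad h^2=\mathbb Eg_i^2=\|\beta\|^2/k. \tag{1}$$

In the additive model $y_i=z_i^\top u+e_i$, this is Ma and Dicker's formula $h^2=u^\top\Sigma C(C^\top\Sigma C)^{-1}C^\top\Sigma u$. It gives total heritability when $C=I$, and the partitioned heritability of their Proposition 1 when $C$ selects a set of SNPs. Without normality it can differ from their conditional-variance definition. Our target is always (1).

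### 2.2 Estimating $h^2$

Fix a nondegenerate compact interval $J\subset(0,1)$ and let $H=\{t/(1-t):t\in J\}$. Write $\mathbf y=(y_1,\dots,y_n)^\top$. After the residual variance is profiled out, the MLE is $\hat h^2=\hat\eta/(1+\hat\eta)$, where
$$\hat\eta\in\operatorname*{argmin}_{\eta\in H}\Big\{\log\hat U(\eta)+\frac1n\log\det(I+\eta K)\Big\},\qquad \hat U(\eta)=\frac1n\mathbf y^\top(I+\eta K)^{-1}\mathbf y. \tag{2}$$

Call a trait *$B$-regular* if $h^2\in J$ and $\mathbb Ey_1^4+\mathbb Eg_1^4\le B$. A sequence of traits is *regular* if one $B$ serves for all $n$. Dominance, epistasis and genotype-dependent noise are allowed. In asymptotic statements the population may change with $n$, and $n/k$ has a limit in $(0,\infty)$.

### 2.3 Two moments of the GRM

Define
$$D_1^2=\mathbb E\min\{(K_{11}-1)^2,|K_{11}-1|\},\qquad D_2^2=k\,\mathbb E\min\{K_{12}^4,K_{12}^2\},\qquad D^2=D_1^2+D_2^2. \tag{3}$$
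Every population has $\mathbb EK_{11}=1$ and $k\,\mathbb EK_{12}^2=1$. So $D_1$ is small when the diagonal is nearly constant, and $D_2$ is small when close relatives contribute little to the off-diagonal variance.

If $\sqrt k\,x_1$ consists of independent blocks $w_b$, expanding the moments gives
$$D^2\le \mathrm{Var}(K_{11})+k\,\mathbb EK_{12}^4\le\frac1{k^2}\sum_b\mathbb E\|w_b\|^4+\frac3k+\frac1{k^3}\sum_b(\mathbb E\|w_b\|^4)^2. \tag{4}$$

## 3. Rare haplotypes and LMM heritability estimation

Consider $m/2$ independent blocks of two SNPs. On a haplotype, the first allele of each block is Bernoulli$(1/2)$. The second copies the first, except that it is flipped with probability $\pi=\pi_n\in(0,1/2]$. Each individual carries two independent haplotypes. The population is in Hardy–Weinberg equilibrium, and every allele frequency is $1/2$.

Take $C=I$, standardize the SNPs, and consider the monogenic trait
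$$y_i=h\,z_{i1}+\sqrt{1-h^2}\,e_i,\qquad e_i\sim\mathcal N(0,1)\text{ independent of }z_i. \tag{5}$$

**Proposition 1.** *Suppose that $n/m$ has a limit in $(0,\infty)$.*

*(i) If $m\pi\to\infty$, then $\mathbb E|\hat h^2-h^2|=O\{(m\pi)^{-1/2}\}$ for every regular sequence of traits.*

*(ii) If $m\pi\to\kappa\in(0,\infty)$, then $\hat h^2$ is inconsistent under (5) for all but finitely many $h^2\in J$.*

*(iii) If $m\pi\to0$, then under (5) $\hat h^2\to2h^2/(1+h^2)$ in probability, provided that this limit is in $J$.*

*(iv) In cases (ii) and (iii), estimator (2) with the Euclidean GRM $(z_i^\top z_j/m)_{ij}$ is $\sqrt n$-consistent under (5) for every $h^2$ in the interior of $J$.*

Whitening turns the difference between two nearly identical common SNPs into a rare variant with full weight. In case (iii), a heritability of $1/2$ is estimated as $2/3$. If also $m^2\pi\to\infty$, then $\mathrm{tr}(K)/n\to1$ in probability, so rescaling the GRM to have average diagonal one does not help.

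## 4. When the Mahalanobis kernel works

### 4.1 An error bound for every population

**Proposition 2.** *Let $n\ge2$ and $1/B\le n/k\le B$. For every genotype distribution and every $B$-regular trait,*
$$\mathbb E|\hat h^2-h^2|\le c(B,J)\,D .$$

In particular, the Gaussian rate $n^{-1/2}$ holds whenever $\mathrm{Var}(K_{11})=O(1/k)$ and $\mathbb EK_{12}^4=O(1/k^2)$. These conditions involve genotype moments of order at most four, although the likelihood involves all powers of $K$. For example, four-wise independent SNPs with bounded standardized fourth moments suffice. For partitioned heritability, the SNPs outside the set of interest enter only through the regularity of the trait.

### 4.2 Necessity

Say that the panel has an *unlinked block* if, after a rotation, $\sqrt k\,x_i=(v_i,w_i)$, where $v_i\in\mathbb R^\ell$ is independent of $w_i$, $\ell$ is fixed, and $\sup_n\mathbb Ev_{i1}^4<\infty$. This holds when $\ell$ of the SNPs are independent of the rest and one of them is a common SNP in Hardy–Weinberg proportions. That SNP, standardized, serves as $v_{i1}$.

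**Proposition 3.** *Suppose that the panel has an unlinked block and that $n/k$ has a limit in $(0,\infty)$.*

*(i) The MLE is consistent for every regular sequence of traits if and only if $D\to0$.*

*(ii) If $D\not\to0$ and $K_{11}$ is uniformly integrable, then the MLE is inconsistent for the monogenic trait (5), with $v_{i1}$ in place of $z_{i1}$, for all but finitely many $h^2\in J$.*

Part (ii) shows that failure does not require an unusual trait. The causal SNP can be common and independent of all other markers, with the bias coming entirely from SNPs that have no effect.

### 4.3 Sharpness

**Proposition 4.** *Let $\delta=\delta_n\to0$ with $\sqrt n\,\delta\to\infty$, and let $n/m$ have a limit in $(0,\infty)$. For each of the cases*

*(a) $D_1\asymp\delta$ and $D_2\asymp n^{-1/2}$,*

*(b) $D_1=0$ and $D_2\asymp\delta$,*

*there are populations with standardized $\{0,1,2\}$-valued genotypes and $\Sigma=C=I$ that have the following property. For all but finitely many $h^2\in J$, there is a regular sequence of additive traits with independent Gaussian noise and heritability $h^2$ such that $(\hat h^2-h^2)/\delta$ converges in probability to a nonzero constant.*

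Hence neither term of $D$ can be replaced by one of smaller order in Proposition 2. Allowing either term to exceed $n^{-1/2}$ by a diverging factor already admits populations in which $\sqrt n$-consistency fails.

## 5. Discussion

Whitening fixes the second moments of the genotypes, but the likelihood also needs the two moments in (3) to be small. Both $D_1^2$ and $D_2^2$ have unbiased estimates obtained by averaging over the entries of $K$, so they can be examined before any phenotype is measured. Proposition 1 shows that allele frequencies alone do not reveal the problem.

The negative results concern the MLE and are not minimax bounds. Indeed, the moment statistic $k\{n(n-1)\}^{-1}\sum_{i\ne j}K_{ij}y_iy_j$ is unbiased for $h^2$ in every population. We have not proved a central limit theorem, treated estimated LD, or established necessity without an unlinked block.

## Appendix

We prove Propositions 2–4 first and then deduce Proposition 1. The leave-one-out identities and Marchenko–Pastur facts used below are standard (Bai and Silverstein, 2010).

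**Preliminaries.** Until the end of the proof of Proposition 2, constants in $\lesssim$ and $O(\cdot)$ depend only on $B$ and $J$. Write $\|\cdot\|_p$ for the $L^p$ norm and $\tau=n/k$. For fixed $a\in\mathbb C^k$ and any square-integrable $f$, isotropy gives
$$\mathbb E|a^\top x_1|^2=\|a\|^2/k,\qquad \|\mathbb E(fx_1)\|^2\le\mathbb E|f|^2/k. \tag{6}$$
Splitting $k\,\mathbb EK_{12}^2=1$ at $|K_{12}|=1$ gives $1\le\sqrt kD_2+D_2^2$. With (3), this yields
$$\tfrac12k^{-1/2}\le D_2\le D\le\sqrt3,\qquad \mathbb E[K_{11};K_{11}>2]\le2D^2. \tag{7}$$

Let $\tilde x_i=x_i1\{K_{ii}\le2\}$. Every complex matrix $M$ with $\|M\|\le1$ satisfies
$$\mathbb E|\tilde x_1^\top M\tilde x_2|^4\le\mathbb E(\tilde x_1^\top\tilde x_2)^4\le4D^2/k. \tag{8}$$
To see this, put $T=\mathbb E(\tilde x_1\otimes\tilde x_1)(\tilde x_1\otimes\tilde x_1)^\top$ and $N=M\otimes M$. The left side equals $\mathrm{tr}(NTN^*T)\le\|T\|_F^2$, and $\|T\|_F^2$ is the middle term. The last inequality uses $|\tilde x_1^\top\tilde x_2|\le2$.

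Let $\eta$ range over $\Omega=\{\eta\in\mathbb C:\mathrm{Re}\,\eta\ge0,\ |\eta|\le L\}$, where $L=1+\max H$. Put
$$Q=(I+\eta K)^{-1},\qquad R=(I+\eta X^\top X)^{-1},\qquad q=Q_{11},\qquad\hat s=\mathrm{tr}(Q)/n.$$
Superscripts in parentheses list omitted individuals. Since $|1+\eta\lambda|^2\ge\max(1,2|\eta|\lambda)$ for $\lambda\ge0$,
$$\|Q\|\le1,\qquad\|R\|\le1,\qquad|\eta|\,\|XR\|^2\le\tfrac12. \tag{9}$$
Also $q=(1+\eta x_1^\top R^{(1)}x_1)^{-1}$ and $Rx_1=qR^{(1)}x_1$.

Let $\mu$ be the Marchenko–Pastur law with mean $1$ and variance $\tau$. Set $s=\int(1+\eta\lambda)^{-1}d\mu$ and $r=1-\tau(1-s)$. Then $|s|,|r|\le1$ and
$$s=(1+\eta r)^{-1},\qquad r=(1+\tau\eta s)^{-1}. \tag{10}$$

The next three lemmas hold uniformly on $\Omega$, and they do not require $h^2\in J$.

**Lemma 1.** $\mathbb E|q-s|^2\lesssim D^2$.

*Proof.* Put $A_\eta=\mathbb ER^{(1)}_\eta$, and define
$$\alpha_\eta=k^{-1/2}\|A_\eta-r_\eta I\|_F,\qquad\varepsilon_\eta^2=\mathbb E(1+K_{11})|q_\eta-s_\eta|^2.$$

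*Step 1: $\varepsilon_\eta\lesssim\alpha_\eta+D$.* By (7), the event $K_{11}>2$ contributes $O(D^2)$ to $\varepsilon_\eta^2$. On $K_{11}\le2$, we have $|q-s|\le L|x_1^\top R^{(1)}x_1-r|$ and
$$x_1^\top R^{(1)}x_1-r=x_1^\top(R^{(1)}-A)x_1+x_1^\top(A-rI)x_1+r(K_{11}-1).$$
On this event, the last two terms have $L^2$ norms at most $\sqrt2\,\alpha_\eta$ and $D$.

For the first term, apply the Efron–Stein inequality given $x_1$. Omitting individual $j$ changes $x_1^\top R^{(1)}x_1$ by some $\Delta_j$ with
$$|\Delta_j|\le\min\{4,\;L|x_1^\top R^{(1j)}x_j|^2\}.$$
The contribution of $K_{jj}\le2$ to $\mathbb E[|\Delta_j|^2;K_{11}\le2]$ is $O(D^2/k)$ by (8). On $K_{jj}>2$, use $|\Delta_j|^2\le4L|x_1^\top R^{(1j)}x_j|^2$ and integrate over $x_1$. By (6) and (7), this contribution is also $O(D^2/k)$. Summing over $j$ completes the step.

*Step 2: continuation in $\eta$.* Let $\eta,\theta\in\Omega$ lie on the same ray from $0$. The identities
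$$R_\theta-R_\eta=(\eta-\theta)R_\eta X^\top XR_\theta,\qquad(\eta-\theta)R^{(1)}_\eta R^{(1)}_\theta=\eta R^{(1)}_\eta-\theta R^{(1)}_\theta$$
give
$$\mathbb ER_\theta-\mathbb ER_\eta=\tau s_\eta s_\theta(\eta A_\eta-\theta A_\theta)+(\eta-\theta)\mathcal E,$$
where $\mathcal E=n\,\mathbb E[(q_\eta q_\theta-s_\eta s_\theta)R^{(1)}_\eta x_1x_1^\top R^{(1)}_\theta]$. If $\|M\|_F=1$, then Cauchy–Schwarz and (6) give
$$|\mathrm{tr}(M\mathcal E)|\le n\,\mathbb E\big[|q_\eta q_\theta-s_\eta s_\theta|\,\|x_1\|\,\|MR^{(1)}_\eta x_1\|\big]\le nk^{-1/2}(\varepsilon_\eta+\varepsilon_\theta).$$

We use three more facts. First, $\|R-R^{(1)}\|_F\le2$, because the difference has rank at most one. Second, (10) shows that
$$r_\eta(1+\tau\eta s_\eta s_\theta)=1-\tau(1-s_\eta)(1-s_\theta)=r_\theta(1+\tau\theta s_\eta s_\theta).$$
Third, $|1+\tau\eta s_\eta s_\theta|\ge1$, since the arguments of $s_\eta$ and $s_\theta$ lie between $0$ and $-\arg\eta$. Together these give
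$$\alpha_\eta\le(1+\tau L)\alpha_\theta+\tau|\eta-\theta|(\varepsilon_\eta+\varepsilon_\theta)+4k^{-1/2}.$$

By Step 1, $\alpha_\eta\lesssim\alpha_\theta+D$ whenever $|\eta-\theta|$ is below a fixed constant. Starting from $\alpha_0=0$, a bounded number of such steps gives $\alpha_\eta\lesssim D$ on $\Omega$. Step 1 then gives the lemma. $\square$

Next let $\hat b=\eta RX^\top\mathbf y$, and let $\xi=y_1-x_1^\top\hat b^{(1)}$ be the leave-one-out residual. We have
$$\hat b-\hat b^{(1)}=\eta\xi Rx_1,\qquad(Q\mathbf y)_1=q\xi,\qquad\mathbf y^\top Q\mathbf y-(\mathbf y^\top Q\mathbf y)^{(1)}=q\xi^2. \tag{11}$$
By (6) and (9), $\mathbb E|\xi|^2\lesssim1$ and $\mathbb E\|\hat b-\hat b^{(1)}\|^2\lesssim1$.

The sharp rate needs more than this second moment. For $\zeta\in\mathbb C$, put
$$\rho(\zeta)=\min(|\zeta|^2,1/D),\qquad\Phi(\zeta)=|\zeta|^2\rho(\zeta),\qquad\varphi(\zeta)=\bar\zeta\rho(\zeta).$$
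The following argument is in the spirit of Stein's method for moment bounds (Chatterjee, 2007).

**Lemma 2.** $\mathbb E\Phi(\xi)\lesssim1$.

*Proof.* We use the elementary bounds $\rho^2\le\Phi$, $|\varphi|^2\le\Phi/D$, and
$$\Phi(a+b)\le16\{\Phi(a)+\Phi(b)\},\qquad|\varphi(a)-\varphi(b)|\le3|a-b|\max\{\rho(a),\rho(b)\}.$$
Let $c=1-r$ and $t_i=y_i-cg_i$. Then $\|t_1\|_4\lesssim1$ and, using (10),
$$\hat b-c\beta=R\Big(\eta\sum_ix_it_i-c\beta\Big),\qquad c\beta=\eta ns\,\mathbb E(x_1t_1). \tag{12}$$

Take an independent copy $x_0$ of $x_1$. Put
$$\zeta=x_0^\top(\hat b-c\beta),\qquad\zeta'=x_0^\top(\hat b^{(1)}-c\beta),\qquad P=1+\mathbb E\Phi(\zeta)<\infty.$$
Since $\mathbb E|\zeta-\zeta'|^2\lesssim1/k\lesssim D^2$, we have $\mathbb E\Phi(\zeta')\lesssim P$. Since $t_1-\xi$ has the law of $\zeta'$, we also have $\mathbb E\Phi(\xi)\lesssim P$. It remains to bound $P$.

By (12) and exchangeability, $\mathbb E\Phi(\zeta)=\mathbb E[\varphi(\zeta)\zeta]=T_1+T_2+T_3$, where
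$$\begin{aligned}
T_1&=\eta n\,\mathbb E[\{\varphi(\zeta)-\varphi(\zeta')\}\,x_0^\top Rx_1\,t_1],\\
T_2&=\eta n\,\mathbb E[\varphi(\zeta')\,x_0^\top R^{(1)}x_1\,(q-s)t_1],\\
T_3&=-c\,\mathbb E[\{\varphi(\zeta)-\varphi(\zeta')\}\,x_0^\top R\beta+\varphi(\zeta')\,x_0^\top(R-R^{(1)})\beta].
\end{aligned}$$

*The term $T_1$.* Put $W=n|\eta|^2|x_0^\top Rx_1|^2$ and $\rho_*=\max\{\rho(\zeta),\rho(\zeta')\}$. By (11), $|T_1|\le3\,\mathbb E[W\rho_*|\xi t_1|]$. Integrating over $x_0$ and using (9) gives
$$\mathbb EW|t_1|^4\lesssim1,\qquad\mathbb EW\Phi(\xi)\lesssim P.$$
Exchangeability, (9) and (7) give
$$\mathbb EW\rho(\zeta)^2=|\eta|^2\,\mathbb E\rho(\zeta)^2\|XRx_0\|^2\lesssim\mathbb E\rho(\zeta)^2\|x_0\|^2\le2\,\mathbb E\Phi(\zeta)+2.$$
For $\zeta'$, use $|x_0^\top Rx_1|\le|x_0^\top R^{(1)}x_1|$ and integrate over $x_1$ to obtain the corresponding bound. Thus $\mathbb EW\rho_*^2\lesssim P$.

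Considering $|\xi|^2\le1/D$ and its complement separately,
$$\rho_*|\xi|\le\rho_*\Phi(\xi)^{1/4}+\rho_*^{1/2}\Phi(\xi)^{1/2}.$$
Hölder's inequality with weight $W$, and exponents $(2,4,4)$ and $(4,2,4)$, now gives $|T_1|\lesssim P^{3/4}$.

*The term $T_2$.* Given individuals $2,\dots,n$, the vectors $\varphi(\zeta')x_0$ and $(q-s)t_1x_1$ are independent. Applying (6) to each,
$$|T_2|\lesssim\|\varphi(\zeta')\|_2\,\|(q-s)t_1\|_2.$$
Lemma 1 gives $\|(q-s)t_1\|_2^2\le2\|q-s\|_2\|t_1\|_4^2\lesssim D$. Since $\|\varphi(\zeta')\|_2^2\lesssim P/D$, we get $|T_2|\lesssim P^{1/2}$.

*The term $T_3$.* We have $\|\varphi(\zeta)-\varphi(\zeta')\|_2\lesssim D^{-1}k^{-1/2}\lesssim1$ and $\|x_0^\top R\beta\|_2\le1$. The identity $R-R^{(1)}=-\eta Rx_1x_1^\top R^{(1)}$ gives $\|x_0^\top(R-R^{(1)})\beta\|_2\lesssim k^{-1/2}$. Hence $|T_3|\lesssim P^{1/2}$.

Altogether $P\lesssim P^{3/4}$, so $P\lesssim1$. $\square$

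**Lemma 3.** *Let $U=(1-h^2)s+h^2sr$. Then $\mathbb E|\hat U-U|+\mathbb E|\hat s-s|\lesssim D$.*

*Proof.* The bound for $\hat s$ follows from Lemma 1. Since $|\xi|^2\le\Phi(\xi)^{1/2}+D\Phi(\xi)$, Lemmas 1 and 2 give
$$\mathbb E|q-s|(|\xi|^2+y_1^2+g_1^2)\lesssim D.$$
Put $\chi=\beta^\top\mathbb E\hat b^{(1)}/k=\beta^\top\mathbb E\hat b/k+O(k^{-1/2})$. From $\hat b=\eta X^\top Q\mathbf y$ and (11),
$$\chi=\tau\eta\,\mathbb E(qg_1\xi)+O(D)=\tau\eta s(h^2-\chi)+O(D).$$
So $\chi=(1-r)h^2+O(D)$, and
$$\mathbb E\hat U=\mathbb E(qy_1\xi)=s(1-\chi)+O(D)=U+O(D).$$

Let $\mathbb E_i$ condition on the first $i$ individuals. By (11),
$$n(\hat U-\mathbb E\hat U)=\sum_i(\mathbb E_i-\mathbb E_{i-1})(Q_{ii}\xi_i^2),$$
where $\xi_i$ is the $i$th leave-one-out residual. Split each term at $|\xi_i|^2=1/D$. By Lemma 2, the small parts sum to $O(\sqrt n)$ in $L^2$, and the large parts sum to $O(nD)$ in $L^1$. $\square$

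**Proof of Proposition 2.** For a function $p$, define
$$\mathcal L_pf=\eta f'+(1-p)f.$$
Direct differentiation gives
$$\eta\,\mathcal L_p\{(1-p)/\eta\}=-\mathcal L_pp. \tag{13}$$
The derivative of the criterion in (2) is $\hat\Psi/(\eta\hat U)$, where $\hat\Psi=\mathcal L_{\hat s}\hat U$.

Put $\Psi=\mathcal L_sU$. We have $sr=(1-s)/\eta$ and $\mathcal L_ss=\mathrm{Var}_\mu\{(1+\eta\lambda)^{-1}\}$. So (13) gives
$$\Psi(\eta)=\gamma(\eta)\Big(\frac\eta{1+\eta}-h^2\Big),\qquad\gamma(\eta)=\frac{1+\eta}\eta\,\mathrm{Var}_\mu\Big(\frac1{1+\eta\lambda}\Big), \tag{14}$$
and $\gamma\gtrsim1$ on $H$ by compactness.

Apply Cauchy's formula on a contour around $H$ in the interior of $\Omega$. With Lemma 3, it gives $\mathbb E\sup_H|\hat\Psi-\Psi|\lesssim D$.

If $\hat h^2>h^2$, then $\hat\eta$ is not the left endpoint of $H$, so $\hat\Psi(\hat\eta)\le0$. Similarly, $\hat h^2<h^2$ implies $\hat\Psi(\hat\eta)\ge0$. In both cases (14) gives $|\hat h^2-h^2|\lesssim\sup_H|\hat\Psi-\Psi|$. $\square$

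**Proof of Proposition 3.** Sufficiency follows from Proposition 2. For the other claims, pass to a subsequence on which $D$ is bounded away from zero. Assume consistency for all regular sequences in (i), or for infinitely many values of $h^2$ in (ii). We show that $D\to0$ along a further subsequence, which is a contradiction. In this proof $\eta>0$, and $\tau$ denotes $\lim n/k$.

*Step 1: the limiting score.* Let $K^\circ=(w_i^\top w_j/k)_{ij}$ and $Q^\circ=(I+\eta K^\circ)^{-1}$. Consider the regular traits
$$y_i=hv_{i1}+\sqrt{1-h^2}\,\omega_ie_i,$$
where $e_i$ is independent standard normal noise and $\omega_i$ is a uniformly bounded function of $w_i$ with $\mathbb E\omega_i^2=1$.

Let $\sigma_n$ be the spectral measure of $K^\circ$ at the first coordinate vector. It satisfies
$$\int\lambda\,d\sigma_n=K^\circ_{11},\qquad\mathbb E\Big[\int\lambda^2d\sigma_n\,\Big|\,w_1\Big]=(K_{11}^\circ)^2+\frac{n-1}kK^\circ_{11}. \tag{15}$$
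The measures $\mathbb E\sigma_n$ and $\mathbb E\omega_1^2\sigma_n$ are therefore tight. Pass to weak limits $\nu$ and $\nu_\omega$, and let $p$ and $p_\omega$ be their integrals of $(1+\eta\lambda)^{-1}$.

Replacing one individual changes $Q^\circ$ by a matrix of rank at most two and norm at most one. Bounded differences then gives $n^{-1}\mathrm{tr}\,Q^\circ\to p$ and $n^{-1}\sum_i\omega_i^2Q_{ii}^\circ\to p_\omega$ in probability. Also $\hat s\to p$, because $K-K^\circ$ has rank at most $\ell$.

Let $V$ have rows $v_i^\top$ and columns $V_1,\dots,V_\ell$. Then
$$\hat U=\min_{b\in\mathbb R^\ell}\Big\{\frac1n(\mathbf y-Vb)^\top Q^\circ(\mathbf y-Vb)+\frac k{n\eta}\|b\|^2\Big\}. \tag{16}$$
Condition on the $w_i$. The quadratic forms of $Q^\circ/n$ at $V_1$ and at $(\omega_ie_i)_i$ tend to $p$ and $p_\omega$.

All cross terms involving either of these two vectors tend to zero. Their off-diagonal parts have variance $O(1/n)$. Their diagonal parts are averages of independent centered variables bounded in $L^{4/3}$. The penalty in (16) then makes $b_2,\dots,b_\ell$ negligible, so
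$$\hat U\to(1-h^2)p_\omega+h^2a,\qquad a=\frac p{1+\tau\eta p}. \tag{17}$$

Since $\hat U$ is convex and $\hat s$ is monotone, $\hat\Psi$ converges to $(1-h^2)\mathcal L_pp_\omega+h^2\mathcal L_pa$, uniformly on $H$ in probability. Consistency at an interior $h^2$ forces this limit to vanish at $\eta=h^2/(1-h^2)$. If this happens for infinitely many $h^2\in J$, analyticity gives
$$\mathcal L_pp_\omega+\eta\,\mathcal L_pa=0\quad\text{on }(0,\infty). \tag{18}$$

*Step 2: solving (18).* Let $\nu_1\le1$ and $\nu_2\le\infty$ be the first two moments of $\nu$, and put $\Lambda=\int\log(1+\eta\lambda)\,d\nu$. Since $\Lambda'=(1-p)/\eta$,
$$\mathcal L_pf=0\quad\Longrightarrow\quad f=f(0+)e^{-\Lambda}. \tag{19}$$
Take $\omega_i=1$. By (13), (18) and (19),
$$a-\frac{1-p}\eta=(1-\nu_1)e^{-\Lambda}. \tag{20}$$

We claim that $\nu_1=1$. In case (ii), split at a large value of $K_{11}^\circ\le K_{11}$ and use (15). This shows that $\lambda$ is uniformly integrable under $\mathbb E\sigma_n$, so $\nu_1=\lim\mathbb EK_{11}^\circ=1$.

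In case (i), we may assume that $K^\circ_{11}$ converges in law. Choose $t$ in the support of the limit, and take $\omega_i^2$ proportional to $1\{|K^\circ_{ii}-t|<\epsilon\}$. These weights are bounded for large $n$. Subtracting the two versions of (18) gives $\mathcal L_p(p_\omega-p)=0$. Hence $\nu_\omega=\nu$ by (19).

Now (15) gives $|\nu_1-t|\le\epsilon$ and $\nu_2\le(t+\epsilon)^2+\tau(t+\epsilon)$. As $\epsilon$ is arbitrary,
$$\nu_2\le\nu_1^2+\tau\nu_1.$$
Differentiating (20) at $0+$ gives $\nu_2=\nu_1^2+\tau$. Therefore $\nu_1=1$ here too.

Equation (20) now reads $1/p=1+\eta(1-\tau+\tau p)$. Its unique positive solution is $p=s$.

*Step 3: $D\to0$.* We have $\mathbb Eq=\mathbb E\hat s\to s$ and
$$\mathbb E(1/q)=1+\frac\eta k\,\mathbb E\,\mathrm{tr}R^{(1)}\to1+\eta r=1/s.$$
Hence $\mathbb E(q-s)^2\le\mathbb E\{(q-s)^2/q\}\to0$ for every $\eta>0$. So the spectral measure of $K$ at the first coordinate vector converges weakly in probability to $\mu$. Its mean is $K_{11}$ and its variance is $S=\sum_{j\ge2}K_{1j}^2$.

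By lower semicontinuity of moments, $K_{11}\ge1-o_P(1)$. Since $\mathbb EK_{11}=1$, it follows that $K_{11}\to1$ in $L^1$, so $D_1\to0$. The second moment then gives $S\ge\tau-o_P(1)$. Since $\mathbb ES\to\tau$, we also have $S\to\tau$ in $L^1$.

Put $S'=S-K_{12}^2$, which tends to $\tau$ in probability and does not involve $x_2$. If $K_{12}^2>2\epsilon$, then $S>\tau+\epsilon$ or $S'<\tau-\epsilon$. Therefore
$$(n-1)\,\mathbb E[K_{12}^2;K_{12}^2>2\epsilon]\le\mathbb E[S;S>\tau+\epsilon]+\frac{n-1}k\,\mathbb E[K_{11};S'<\tau-\epsilon]\to0.$$
Thus $\limsup D_2^2\le2\epsilon$ for every $\epsilon>0$. $\square$

**Proof of Proposition 4.** Define $s$, $r$ and $U$ with $\tau=n/k$. Limiting expressions use the limit of $\tau$. In each example we show that, for fixed $\eta>0$,
$$\hat s=s+o_P(\delta),\qquad\hat U=U+\delta f+o_P(\delta). \tag{21}$$
The function $f$ will be analytic and not identically zero, with $f(0+)=0$. It will depend on $h^2$ at most through a positive constant factor.

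This is enough. By Lemma 3 and Cauchy's formula, $(\hat U-U)/\delta$ and $(\hat s-s)/\delta$ have derivatives of each fixed order that are $O_P(1)$ uniformly on $H$. So (21) gives $(\hat\Psi-\Psi)/\delta\to\mathcal L_sf$ uniformly on $H$, in probability. For $h^2$ in the interior of $J$, Proposition 2 gives $\hat\eta\to\eta_0=h^2/(1-h^2)$, and then (14) yields
$$\frac{\hat h^2-h^2}\delta\to-\frac{\mathcal L_sf(\eta_0)}{\gamma(\eta_0)}.$$
By (19), the analytic function $\mathcal L_sf$ is not identically zero, so it has finitely many zeros in $H$.

*Example (a).* Each individual has a uniform class $\varsigma_i\in\{-1,1\}$. Given the class, the $z_{ij}$ are independent and symmetric on $\{0,\pm\sqrt2\}$. Their variances are $1+\varsigma_i$ for $j=1$ and $1+\varsigma_i\delta$ for $j\ge2$. Then $\Sigma=I$, $D_1\sim\delta$ and $D_2\asymp n^{-1/2}$. Use the trait (5), and let $Q^\circ$ omit the first SNP.

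Put $\hat r=\mathrm{tr}(R)/k=1-\tau(1-\hat s)$ and $\psi=(1+\eta\hat r)^{-1}$. The variance bound for quadratic forms in independent bounded variables gives
$$Q_{ii}^\circ=\frac1{1+\eta(1+\varsigma_i\delta)\hat r}+O_{L^2}(n^{-1/2})=\psi-\varsigma_i\delta\psi(1-\psi)+o_{L^2}(\delta).$$
Averaging gives $\hat s-\psi=o_P(\delta)$. As a function of $\hat s$, the left side has derivative at least one and vanishes at $s$. Hence $\hat s$ and $\psi$ both equal $s+o_P(\delta)$.

Condition on the classes and the other SNPs. The quadratic form of $Q^\circ/n$ at the first SNP is
$$\frac1n\sum_i(1+\varsigma_i)Q_{ii}^\circ+O_P(n^{-1/2})=s-\delta s(1-s)+o_P(\delta).$$
The form at the noise is $s+o_P(\delta)$, and the cross term is $O_P(n^{-1/2})$. The algebraic identity (16), with $\ell=1$, now gives (21) with
$$f=-h^2r^2s(1-s).$$

*Example (b).* Let $k_1=\lceil\delta^2k\rceil\to\infty$ and $k_0=k-k_1$. With probability $k_0/k$, the first $k_0$ coordinates of $x_i$ are independent signs divided by $\sqrt{k_0}$, and the others are zero. Otherwise $x_i$ is one of the last $k_1$ coordinate vectors, chosen uniformly and given a random sign.

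Each coordinate of $z_i=\sqrt k\,x_i$ takes three equally spaced values. Moreover $\Sigma=I$, $K_{11}=1$ and $D_2^2=k_1/k+O(1/k)\sim\delta^2$.

Let $u_1=\sqrt{h^2-\delta}$, let $u_j=\sqrt{\delta/k_1}$ for $j>k_0$, and set the other effects to zero. The trait $y_i=z_i^\top u+\sqrt{1-h^2}\,e_i$ is regular, since the second type of individual contributes at most $1$ to $\mathbb Eg_i^4$.

The GRM is block diagonal by type. The first type contains all but $O_P(n\delta^2)$ individuals and, as a population of its own, has $D=O(n^{-1/2})$. Apply Lemma 3 to it, given the types and after rescaling the trait. This gives $\hat s=s+o_P(\delta)$ and a contribution to $\hat U$ of
$$(1-h^2)s+(h^2-\delta)sr+o_P(\delta).$$

Among individuals of the second type, the $N_j$ who use coordinate $j$ form a rank-one block. Their genetic values contribute
$$\frac{\delta k}{nk_1}\sum_{j>k_0}\frac{N_j}{1+\eta N_j}$$
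to $\hat U$, and the terms involving their noise are $O_P(\delta^{3/2})$. The counts $N_j$ are asymptotically pairwise independent Poisson$(\tau)$ variables. So (21) holds with
$$f=\frac1\tau\,\mathbb E\frac N{1+\eta N}-sr=\mathbb E\frac1{1+\eta(1+N)}-\int\frac{\lambda\,d\mu}{1+\eta\lambda},\qquad N\sim\mathrm{Poisson}(\tau).$$
This is the difference between the transforms of an atomic and an absolutely continuous probability measure. Hence $f(0+)=0$ and $f\not\equiv0$. $\square$

**Proof of Proposition 1.** A block $(z,z')$ has whitened coordinates
$$w^+=\frac{z+z'}{2\sqrt{1-\pi}},\qquad w^-=\frac{z-z'}{2\sqrt\pi}.$$
Let $K^+$ and $K^-$ be the Mahalanobis GRMs of the $m/2$ features of each kind. Then $K=(K^++K^-)/2$, and the Euclidean GRM is $(1-\pi)K^++\pi K^-$. The features $w^+$ are independent and bounded, so $K^+$ has $D=O(n^{-1/2})$. The first block is an unlinked block with $\ell=2$.

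(i) Each whitened block has $\|w_b\|^2\le4/\pi$, so $\mathbb E\|w_b\|^4\le8/\pi$. Apply (4) and Proposition 2.

(ii) The number of flips carried by an individual converges in law to $N\sim\mathrm{Poisson}(\kappa)$. Hence $K_{11}$ converges in law to $1/2+N/(2\kappa)$. This limit is nonconstant, so $D\not\to0$. It has mean one, so $K_{11}$ is uniformly integrable. Apply Proposition 3(ii).

(iii) Only $o_P(n)$ individuals carry a flip, so $K^-$ has rank $o_P(n)$. Let $s_+$ and $\Psi_+$ denote $s$ and $\Psi$ with $2\tau$ in place of $\tau$. Lemma 1 applied to $K^+$ shows that $p(\eta)=s_+(\eta/2)$ in (17). Thus $\hat\Psi(\eta)\to\Psi_+(\eta/2)$ uniformly on $H$, in probability. The last step in the proof of Proposition 2 gives $\hat\eta\to2h^2/(1-h^2)$, which is the stated limit.

(iv) We have $\mathbb E\|K^\pm\|_F^2=O(n+1/\pi)$ and $\pi=O(1/n)$. So the Euclidean GRM differs from $K^+$ by $O_P(n^{-1/2})$ in operator norm. By the resolvent identity, their scores differ by $O_P(n^{-1/2})$ uniformly on $H$. The heritability of (5) attributable to the features $w^+$ is $(1-\pi)h^2$. The proof of Proposition 2, applied to $K^+$, gives the claim. $\square$
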